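# The Price of Elimination in Dominant Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

When arms are ranked by their means, an elimination algorithm finds an $\epsilon$-best of $K$ arms with the optimal $O(K\epsilon^{-2}\log(1/\delta))$ pulls. Sim and Kim (2026) rank arms by a dominance score, which depends on all reward distributions, and propose an elimination algorithm for it. We determine how far algorithms of this kind can be improved. Whatever estimator it uses, an elimination algorithm needs $\Omega(K\epsilon^{-2}\log(K/\delta))$ pulls in the worst case, which is the cost of uniform sampling. Recalling the discarded arms once replaces $\log K$ by $\log\min\{K,1/\epsilon\}$, and no constant number of recalls gives a better rate. For $\epsilon\le 1/K$ and $r\le c\log K/\log\log K$, the optimal cost with $r$ elimination phases is $\Theta\big(K\epsilon^{-2}(r^{-1}\log K+\log(1/\delta))\big)$. The lower bound also shows that the gap-based guarantee stated by Sim and Kim cannot hold.

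## 1 Introduction

Selecting the best of many options from noisy trials is often organized as a sequence of cuts. All remaining options are tested, and the weak ones are discarded for good. For the mean criterion this loses nothing in the worst case. Uniform sampling costs $K\epsilon^{-2}\log(K/\delta)$ pulls, median elimination removes the $\log K$ (Even-Dar et al., 2006), and no algorithm has a better rate (Mannor and Tsitsiklis, 2004).

Sim and Kim (2026) apply elimination to the dominance score $D_a=\mathbb E[\min_kF_k(R_a)]$, where $R_a$ is the reward of arm $a$ and $F_a$ is its cumulative distribution function (CDF). Under this criterion, an arm that cannot win may still decide who does. Consider
$$A=2,\qquad B\in\{0,4\},\ \ \mathbb P(B=4)=0.45,\qquad C\in\{0,3\},\ \ \mathbb P(C=3)=p.$$
For $p\in[0.5,0.6]$, the scores are $D_A=1-p$, $D_B=0.45$ and $D_C=0.55p$. Arm $C$ is always last, yet $A$ beats $B$ exactly when $p<0.55$.

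With many arms, such dependencies form chains: an algorithm must measure some arms accurately to learn which others matter. We therefore let an algorithm recall discarded arms, and count its elimination *phases*. The optimal worst-case costs, in units of $K/\epsilon^2$ and up to constants, are as follows.

| Phases | Highest mean (known) | Highest dominance score (this paper) |
|---|---|---|
| $1$ | $\log(1/\delta)$ | $\log K+\log(1/\delta)$ |
| any fixed $r\ge2$ | $\log(1/\delta)$ | $\log\min\{K,1/\epsilon\}+\log(1/\delta)$ |
| $r\le c\frac{\log K}{\log\log K}$, with $\epsilon\le\frac1K$ | $\log(1/\delta)$ | $r^{-1}\log K+\log(1/\delta)$ |

The contributions are these.

- We prove that no elimination algorithm improves on uniform sampling by more than a constant factor in the worst case, even at constant accuracy (Theorem 3).
- We prove a lower bound for $r$ phases, each of which may adapt after every sweep through its arms (Theorem 4).
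- We construct a score estimator that remains accurate on adaptively chosen candidate sets while resampling few arms (Theorem 6).
- We give algorithms that match the lower bounds in all three rows (Theorem 7 and Corollary 8).

## 2 Related Work

The closest work is Sim and Kim (2026). Their lower bound, of order $\sum_a\Delta_a^{-2}\log(1/\delta)$, uses instances on which the score is an affine function of the mean. It therefore cannot separate the two criteria. We discuss their upper bound in Section 3. Hassidim et al. (2020) study elimination algorithms for means as a class and determine their optimal leading constant.

For means with a known gap, $r$ batches reduce $\log K$ to the $r$-fold iterated logarithm (Agarwal et al., 2017). Goyal and Saks (2010) prove a related trade-off for the noisy OR function. Tuynman and Degenne (2025) bound the number of batches needed to adapt to an unknown difficulty. Our lower bounds hold when the accuracy is known, and they allow arbitrarily many batches within a phase. Maximin identification (Garivier et al., 2016; Wang and Scarlett, 2022) also involves minima over arms, but over given groups of scalar means.

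We borrow several ideas. The lower bounds use the second-moment method for mixtures (Ingster and Suslina, 2003), and the tree instance is in the spirit of the recursive hard inputs of Saks and Wigderson (1986). The upper bounds use random sampling of constraints (Clarkson, 1995) and an optimality condition from experimental design (Kiefer and Wolfowitz, 1960). Keeping a small top fraction of arms together with randomly chosen ones follows Hassidim et al. (2020).

## 3 Problem Formulation

Each pull of arm $a\in[K]$ returns an independent real reward with unknown CDF $F_a(x)=\mathbb P(R_a\le x)$. We call $G=\min_kF_k$ the *envelope*. Logarithms are natural, $c$ denotes positive absolute constants, and
$$M:=\min\{K,1/\epsilon\}.$$

**Definition 1** (Sim and Kim, 2026). The dominance score of arm $a$ is $D_a=\mathbb E[G(R_a)]$. We write $a_\star$ for a maximizer and $\Delta_a=D_{a_\star}-D_a$.

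**Definition 2.** A *phase* starts from any set of active arms and proceeds in *sweeps*, each of which pulls every active arm once. After a sweep, the algorithm may deactivate arms or end the phase, using its entire history and its own randomness. An *$r$-phase algorithm* runs at most $r$ phases and returns an arm from its last sweep. An *elimination algorithm* is a one-phase algorithm.

A *batch*, in which the number of pulls of each arm is fixed in advance, can be run as one phase. The definition places no restriction on estimators or on the reuse of samples.

An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it returns an arm with $\Delta_a\le\epsilon$ with probability at least $1-\delta$. Let $\mathcal N_r$ be the infimum of the worst-case expected number of pulls over $(\epsilon,\delta)$-correct $r$-phase algorithms.

The lower bounds need only a weaker guarantee. Call an instance *separated* if $\Delta_a>\epsilon$ for all $a\ne a_\star$. An algorithm has *budget* $T$ if it never makes more than $T$ pulls. It may give up without an answer.

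**Theorem 3** (Lower Bound for Elimination). *Let $K\ge400$ and $\epsilon\le10^{-4}$. If an elimination algorithm with budget $T$ returns $a_\star$ with probability at least $3/4$ on every separated instance, then*
$$T\ge c\,\frac{K\log K}{\epsilon^2}.$$

**Theorem 4** (Lower Bound for $r$ Phases). *Let $M\ge(80r)^{8(r+1)}$. Suppose an $r$-phase algorithm with budget $T$ returns $a_\star$ with probability at least $3/4$ on every separated instance in which at most $\sqrt K$ arms have $\Delta_a<1/10$. Then*
$$T\ge c\,\frac{K\log M}{r\,\epsilon^2}.$$
*This holds even if the algorithm may return any arm.*

The proofs are in Appendix A. In Theorem 3, three hidden arms select the winner from $\Omega(K)$ contenders, so most contenders must stay active while the algorithm looks for those three. In Theorem 4, the algorithm must check $2r$ arms along a path in a tree. It can locate each of them cheaply only after checking those below it.

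**Consequence for `DRDSE`.** Sim and Kim state that their algorithm `DRDSE` finds $a_\star$ within $\tilde O(K+\sum_{a\ne a_\star}\Delta_a^{-2})$ pulls with probability $1-21\delta$. Take $\epsilon=1/K$ and $\delta=1/100$. On the instances of Theorem 4, their bound is $O(K^{5/2}\log K)$. Stopped at this budget, `DRDSE` can be run in two phases, by first drawing its $O(\log K)$ forced-exploration samples of every arm. Theorem 4 requires $\Omega(K^3\log K)$ pulls, so the stated guarantee is false.

The step that fails is their simultaneous CDF rate. Its proof gives the accepted pseudo-action the law of a fresh draw, although that pseudo-action equals the pulled arm by definition.

## 4 Proposed Estimation Procedure

We give two estimators. The first learns the whole envelope in one phase. The second is cheaper and learns the envelope only where the current candidates need it.

### 4.1 Envelope Estimation in One Phase

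Start from $A=[K]$. At stage $j=1,2,\dots$, set $\xi=\epsilon/(20j^2)$ and $\delta'=\delta/2^{j+1}$. Pull every arm of $A$ another $\lceil\xi^{-2}\log(18/(\xi\delta'))\rceil$ times, and form empirical CDFs $\hat F_k$ from these pulls.

- If $|A|\le8/\xi$, stop and output $\hat G=\min_{k\in A}\hat F_k$.
- Otherwise, for each multiple $p$ of $\xi$ in $(0,1)$, select the $\lceil\xi|A|/8\rceil$ arms with the largest empirical $p$-quantiles. Replace $A$ by the union of these selections.

**Lemma 5.** *This procedure is a single phase with $O(K\epsilon^{-2}\log(1/(\epsilon\delta)))$ pulls. With probability at least $1-\delta/2$, it gives $\|\hat G-G\|_\infty\le\epsilon/4$.*

### 4.2 Dominance Score Estimation with Selective Refinement

Assume $K\ge3$ and $\epsilon\le1/\log K$. Set $\xi=\epsilon/28$, $\ell=\lceil7\log K\rceil$ and $m=2\ell^2$, so that $\ell\xi\le1$. Let $Q$ be an integer with $3\ell^2\le Q\le K$. Each arm $k$ has four independent samples:

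- a set $X_k$ of $m$ rewards, called *probes*, with $X$ the disjoint union of the $X_k$;
- a *pilot* sample of size $n_0=\lceil9\xi^{-2}\rceil$, with empirical CDF $\bar F_k$;
- a *coarse* sample of size $\lceil6\xi^{-2}\log Q\rceil$, with empirical CDF $\tilde F_k$;
- a *fine* sample of size $\lceil\ell\xi^{-2}\rceil$, with empirical CDF $\check F_k$, drawn only if the arm is *refined*.

The first batch draws all probes, pilot samples and coarse samples. It also refines a set $S_0$ formed by $\lceil K\ell/Q\rceil$ independent uniform choices of an arm. Put $\bar G=\min_k\bar F_k$ and $G^+=\min_{k\in S_0}\check F_k$.

A few coarse estimates will be wrong, and selection favors the candidates that benefit from those errors. To control this, we fix a reference distribution on the probes without using the coarse samples.

For each arm $k$, partition $X$ according to the pair
$$\Big(\lfloor\ell\bar F_k(x)\rfloor,\ \ \big\lfloor(\bar F_k(x)-G^+(x))/\xi\big\rfloor\text{ clipped to }[-\ell,\ell]\Big).$$
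The nonempty parts are the *cells* of $k$, and there are at most $(\ell+1)(2\ell+1)\le Q$ of them. Cells of different arms are counted separately.

Let $\pi$ be a probability distribution on $X$ that maximizes $\sum_C\log\pi(C)$, the sum being over all cells. Moving mass toward one probe cannot increase this objective. Differentiating in that direction gives
$$\sum_{C\ni x}\frac1{\pi(C)}\le KQ\qquad\text{for every }x\in X.\tag{1}$$

Call a cell *heavy* if $\pi(C)>Q^2/K$, and *light* otherwise. Let $S_1$ be the set of arms $k$ for which $\tilde F_k(x)<G^+(x)-4\xi$ at some probe $x$ in a heavy cell of $k$.

For a nonempty set $A$ of arms, let $\mu_A$ be uniform on their probes. Let $S(A)$ be the set of arms that have a cell with $\mu_A(C)>Q^2\pi(C)$. Averaging (1) over $\mu_A$ gives $\sum_C\mu_A(C)/\pi(C)\le KQ$, so
$$|S(A)|\le K/Q.\tag{2}$$

The routine $\mathrm{Evaluate}(A)$ uses one batch to refine $S_1\cup S(A)$, and also $A$ itself if $A\ne[K]$. Write $\hat F_k=\check F_k$ for refined arms and $\hat F_k=\tilde F_k$ for the others. For $a\in A$, the routine computes
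$$\hat G=\min\Big\{G^+-4\xi,\ \min_k\hat F_k\Big\},\qquad \hat D_a=\int\bar G\,d\hat F_a+\frac1m\sum_{x\in X_a}(\hat G-\bar G)(x).$$

**Theorem 6** (Error Bound for the Refined Estimator). *With probability at least $1-4/Q$, we have $|S_1|\le2K/Q$, and the following holds for every call $\mathrm{Evaluate}(A)$, however $A$ is chosen. At most $|A|/Q^2$ arms of $A$ have $|\hat D_a-D_a|>7\xi$, and $a_\star$ is not one of them.*

## 5 Proposed Algorithm

The algorithm shrinks the candidate set by a factor $Q$ per batch. An arm that is no longer a candidate is recalled whenever it belongs to $S(A)$.

**Algorithm 1** (Screening with Recall)

1. Run the first batch of Section 4.2. Give up if $|S_1|>2K/Q$.
2. Set $A_0=[K]$ and $J=\lceil\log K/\log Q\rceil$.
3. For $j=1,\dots,J$, call $\mathrm{Evaluate}(A_{j-1})$. Let $A_j$ consist of its $\lceil|A_{j-1}|/Q\rceil$ arms with the largest estimates, and draw $b_j$ uniformly from $A_j$.
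4. Call $\mathrm{Evaluate}(\{b_1,\dots,b_J\})$ and return the arm with the largest estimate.

**Theorem 7** (Sample Complexity Upper Bounds). *For $\epsilon,\delta\in(0,1/2]$, there are $(\epsilon,\delta)$-correct algorithms with the following budgets.*

- *(a) With one phase: $O(K\epsilon^{-2}\log(K/\delta))$.*
- *(b) With two phases: $O(K\epsilon^{-2}\log(M/\delta))$.*
- *(c) With $r$ batches, if $K\ge3$ and $\epsilon\le1/\log K$:*
$$O\Big(\frac K{\epsilon^2}\Big(\frac{\log K}r+\log\log K+\log\frac1\delta\Big)\Big).$$

**Corollary 8** (The Price of Elimination). *Let $K\ge2$, and let $\epsilon$ and $\delta$ be below suitable absolute constants.*

- *(i) $\mathcal N_1=\Theta(K\epsilon^{-2}\log(K/\delta))$.*
- *(ii) For each fixed $r\ge2$, $\mathcal N_r=\Theta_r(K\epsilon^{-2}\log(M/\delta))$.*
- *(iii) For each $\beta\in(0,1]$, there are $c_\beta,K_\beta>0$ such that, whenever $K\ge K_\beta$, $\epsilon\le K^{-\beta}$ and $1\le r\le c_\beta\log K/\log\log K$,*
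$$\mathcal N_r=\Theta_\beta\Big(\frac K{\epsilon^2}\Big(\frac{\log K}r+\log\frac1\delta\Big)\Big).$$

*The rate in (iii) is also optimal for algorithms with $r$ batches.*

## References

- Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.
- Clarkson, K. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.
- Garivier, A., Kaufmann, E., and Koolen, W. Maximin action identification: A new bandit framework for games. *COLT*, 2016.
- Goyal, N. and Saks, M. Rounds vs. queries tradeoff in noisy computation. *Theory of Computing*, 6, 2010.
- Hassidim, A., Kupfer, R., and Singer, Y. An optimal elimination algorithm for learning a best arm. arXiv:2006.11647, 2020.
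- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.
- Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- Mannor, S. and Tsitsiklis, J. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.
- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990.
- Saks, M. and Wigderson, A. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.
- Sim, J. and Kim, W. Dominant arm identification with mixing and recycling observed samples. arXiv:2608.01545, 2026.
- Tuynman, A. and Degenne, R. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.
- Wang, Z. and Scarlett, J. Max-min grouped bandits. *AAAI*, 2022.

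## A Missing Proofs

### A.1 A Hard Instance Family

Let $\epsilon\le10^{-4}$ and $\gamma=20\epsilon$. Let $Z$ be uniform on $[0,1]$, and define the *windows* $W_j=[j/5,\ j/5+1/100)$ for $j=1,2,3$. We use three kinds of arms.

- A *frame arm* has reward $\min\{Z,1/2\}$ or $Z\,\mathbb I(Z>1/2)$. Every instance contains at least one of each. All arms not otherwise specified are frame arms.
- A *blocker* has an interval $[s,t)$ inside one window, with $t>s+\gamma$. When it is *off*, its law has mass $s+\gamma$ at $0$, density $1$ on $(s+\gamma,t)$, and mass $1-t$ at $t$. Switching it *on* moves mass $\gamma$ from $0$ to $t$.
- A *contender* has three *sites* $u_j\in W_j$. Its reward is $u_j$ if $Z\in[u_j,u_j+1/10]$ for some $j$, and $Z$ otherwise.

If $P$ and $P'$ are the two laws of a blocker, in either order, then
$$\mathbb E_P\big[(dP'/dP)^2\big]\le1+\frac{\gamma^2}s+\frac{\gamma^2}{1-t}\le e^{8\gamma^2}.\tag{3}$$

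A contender is *free* if none of its sites lies in the interval of an on blocker. It is *blocked* if one of its sites lies in $[s+\gamma,t)$ for some on blocker.

**Lemma 9.** *Suppose one contender is free and all other contenders are blocked. Then the free contender is $a_\star$, the instance is separated, and every arm that is not a contender has $\Delta_a\ge1/10$.*

*Proof.* Put $g(u)=u-G(u)$ on $[0,1]$. The two frame CDFs have minimum $u$. Contenders and off blockers have CDF at least $u$. An on blocker has CDF $\max\{s,u-\gamma\}$ on $[0,t)$, and $1$ afterwards. Hence $0\le g\le\gamma$. Moreover, $g=0$ outside the intervals of the on blockers, and $g=\gamma$ on each of their subintervals $[s+\gamma,t)$.

We have $D_a=\mathbb ER_a-\mathbb Eg(R_a)$. Every contender has mean $0.485$, mass $0.1$ at each site, and density at most $1$ elsewhere. The windows have total length $0.03$. So a free contender scores at least $0.485-0.03\gamma$, and a blocked one at most $0.485-0.1\gamma$. The difference is at least $1.4\epsilon$.

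Frame arms have mean $3/8$, and blockers have mean at most $(1-s)t<3/8$. Their gaps are therefore at least $1/10$. ∎

### A.2 Proof of Theorem 3

Let $w=\lfloor\sqrt{K/6}\rfloor\ge8$. Index $w^2$ contenders by
$$Y=\{(y_1,\,y_2,\,2w+1-y_1-y_2):\ y_1,y_2\in[w]\}.$$
In each window $W_j$, choose points
$$j/5+\gamma<t_{j,1}<u_{j,1}<t_{j,2}<u_{j,2}<\cdots.$$
Contender $y$ has sites $u_{j,y_j}$. For each $j$ and each possible value $z$ of $y_j$, create a group of $w$ blockers with interval $[j/5,t_{j,z})$. This uses at most $5w^2\le K-2$ arms.

Under $\mathbb P_0$, all blockers are off. Under $\mathbb P_y$, one uniformly chosen blocker is on in each of the three groups $(j,y_j)$, with independent choices. Contender $y$ is then free. Every other $y'\in Y$ has the same coordinate sum, so $y'_j<y_j$ for some $j$, and $y'$ is blocked. By Lemma 9, the algorithm returns $y$ with $\mathbb P_y$-probability at least $3/4$.

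Let $n=\lfloor\log(w/4)/(8\gamma^2)\rfloor$, and consider the first $n$ rewards of every arm. Their likelihood ratio $L_y=d\mathbb P_y/d\mathbb P_0$ is a product of three independent factors. Each factor is an average of $w$ independent likelihood ratios of mean one. By (3),
$$\mathbb E_0L_y^2\le\big(1+e^{8n\gamma^2}/w\big)^3\le(5/4)^3<2.$$

Let $S$ be the set of arms in the $n$th sweep. If there is no such sweep, let $S$ contain just the answer, if any. Then $S$ is determined by these rewards and the algorithm's randomness. It contains the answer, and $|S|\le\max\{1,T/n\}$. By Cauchy–Schwarz,
$$3/4\le\mathbb P_y(y\in S)\le\sqrt{2\,\mathbb P_0(y\in S)}.$$
Squaring and summing over $y$ gives $\max\{1,T/n\}\ge9w^2/32>1$. Hence $T\ge9w^2n/32\ge cK\epsilon^{-2}\log K$. ∎

### A.3 Proof of Theorem 4

**Step 1. The tree.** Set
$$d=2r,\qquad B=\lfloor M^{1/(2d+4)}\rfloor\ge(40d)^2,\qquad \alpha=\frac1{20d},\qquad n=\Big\lfloor\frac{\log B}{32\gamma^2}\Big\rfloor.$$
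Take a complete $B$-ary tree with leaves at height $0$ and root at height $d+2$. It has $B^{d+2}\le\sqrt M$ leaves.

Split $W_1$ into equal half-open intervals, one for each leaf in order. Each has length at least $1/(100\sqrt M)>2\gamma$. The interval of a node is the union of the intervals of the leaves below it.

Each leaf has one arm. If the leaf is *open*, this arm is a contender whose first site is the midpoint of the leaf's interval and whose other two sites are fixed arbitrarily. Otherwise it is a frame arm.

Let $q=\lfloor K/(2dB^{d+2})\rfloor\ge1$. Each node of height $h\in[d]$ owns $qB^h$ blockers, all with that node's interval. Each of these heights thus has $K'=qB^{d+2}$ blockers, where $K/4\le dK'\le K/2$. At least two arms remain for the frame.

**Step 2. The random instance.** A *thread* $\theta=(x,i_1,\dots,i_d)$ consists of a leaf $x$ and, for each $h\in[d]$, a blocker $i_h$ owned by the ancestor of $x$ at height $h$. Let $\sigma$ be the uniform distribution on threads.

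Let $\Pi$ be a Poisson process on pairs $(\theta,h)$, $h\in[d]$, with intensity $\alpha B^{d+2-h}\sigma(\theta)$. We call its points *decoys*. The decoy $(\theta,h)$ opens the leaf $x$ and switches on $i_h$. All other leaves are closed and all other blockers are off. Call this instance $\nu(\Pi)$. Every contender in it is blocked.

The instance $\nu(\Pi,\theta)$ also opens the leaf of $\theta$, without switching anything on. Let $\mathbb P_0$ be the joint law of $\Pi$ and a run on $\nu(\Pi)$. Let $\mathbb P$ be the joint law of $\Pi$, an independent $\theta\sim\sigma$, and a run on $\nu(\Pi,\theta)$.

Call $\theta$ *clear* if no ancestor of its leaf owns an on blocker. A node owns an on blocker with probability at most $\alpha$, so $\theta$ is clear with probability at least $1-d\alpha=0.95$. In that case Lemma 9 applies, with $a_\star=x$ and at most $\sqrt K$ contenders. Therefore
$$\mathbb P(\theta\text{ is clear and the answer is }x)>0.7.\tag{4}$$

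**Step 3. Every blocker on the thread must be checked.** Let $\rho_h$ be the phase in which $i_h$ receives its $n$th pull, with $\rho_h=\infty$ if it never does.

For each child $v$ of the root, apply Lemma 10 (Appendix B) with $\tau$ the end of the run and $E_v$ the event that the answer is a leaf below $v$. These $B$ events are disjoint, so
$$\mathbb P(\text{clear, the answer is }x,\ \text{some }\rho_h=\infty)\le\frac1B\sum_v\sqrt{2\,\mathbb P_0(E_v)}\le\sqrt{2/B}<0.02.$$
Together with (4), this gives
$$\mathbb P(\text{clear, all }\rho_h\le r)\ge0.68.\tag{5}$$

**Step 4. Checking out of order is expensive.** Call a height $H\in\{2,\dots,d\}$ *early* if $\rho_H<\infty$ and $\rho_H\le\rho_h$ for some $h<H$.

Suppose this happens. At the start of phase $\rho_H$, arm $i_h$ has fewer than $n$ pulls. Active sets only shrink within a phase, so $i_H$ receives its $n$th pull during the first $n$ sweeps of that phase. At that moment, $i_h$ has at most $2n$ pulls.

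Condition on $i_H=i$, where $i$ is owned by the node $v$. Then $(x,i_1,\dots,i_{H-1})$ has the same law as when we condition only on $x$ being below $v$. Let $E_i$ be the event that $i$ receives $n$ pulls. Apply Lemma 10 with $\tau$ the time of its $n$th pull, or the end of the run if there is none. This gives
$$\mathbb P(\text{clear},\ H\text{ is early}\mid i_H=i)\le\sqrt{2\,\mathbb P_0(E_i)}.$$
The blocker $i_H$ is uniform among the $K'$ blockers of height $H$. The budget gives $\sum_i\mathbb P_0(E_i)\le T/n$, where the sum is over all $dK'$ blockers. By Cauchy–Schwarz,
$$\mathbb E\big[\mathbb I(\text{clear})\cdot\#\{\text{early heights}\}\big]\le d\sqrt{\frac{2T}{ndK'}}.\tag{6}$$

**Step 5. Conclusion.** Suppose all $\rho_h\le r$. The values $\rho_H$ increase strictly along the heights in $[d]$ that are not early. There are thus at most $r$ such heights, and at least $d/2$ heights are early. From (5) and (6),
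$$0.34\le\sqrt{2T/(ndK')}.$$
Hence $T\ge nK/70$. Finally, $n\ge c\,\epsilon^{-2}r^{-1}\log M$. ∎

### A.4 Proof of Lemma 5

A stage that does not stop keeps at most $\xi^{-1}\cdot\xi|A|/4=|A|/4$ arms. The active sets are nested, and summing the costs of the stages gives the stated budget.

Fix a stage, and call an arm *accurate* if $\|\hat F_k-F_k\|_\infty\le\xi$. By Lemma 11(a), an arm is inaccurate with probability at most $\eta=\xi\delta'/9$. In the final stage, all arms are accurate except with probability $8\eta/\xi\le\delta'$.

For any other stage, write $G_A=\min_{k\in A}F_k$ and let $A'$ be the set kept. We use the quantile $F^{-1}(p)=\inf\{x:F(x)\ge p\}$, for which $F(x)<p$ is equivalent to $F^{-1}(p)>x$. For each level $p\ge2\xi$, fix an arm $k_p\in A$ that maximizes $F_k^{-1}(p-\xi)$. By a union bound and Markov's inequality, except with probability $9\eta/\xi=\delta'$, all $k_p$ are accurate and fewer than $\xi|A|/8$ arms are inaccurate.

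On this event we claim that $G_{A'}\le G_A+3\xi$. Given $x$, choose the multiple $p$ of $\xi$ with $p-2\xi\le G_A(x)<p-\xi$. The claim is trivial if $p\ge1$. Otherwise $F_{k_p}(x)<p-\xi$, so $\hat F_{k_p}^{-1}(p)>x$.

Some accurate arm $k$ selected at level $p$ has $\hat F_k^{-1}(p)>x$. Indeed, we can take $k_p$ if it is selected, and any accurate selected arm if it is not. Then $F_k(x)<p+\xi\le G_A(x)+3\xi$, which proves the claim.

Over all stages, the errors sum to at most $\sum_j3\epsilon/(20j^2)<\epsilon/4$. The failure probabilities sum to at most $\delta/2$. ∎

### A.5 Proof of Theorem 6

Regard all fine samples as drawn in advance. Note that $|X|=Km\le K^2$.

**Step 1. Four simultaneous bounds.** With probability at least $1-1/Q$, all of the following hold.

1. For every $k$, $\|\check F_k-F_k\|_\infty\le\xi$ and $\|\bar F_k-F_k\|_\infty\le\xi\sqrt\ell$.
2. For every $k$ and all probes $x,y$ with $|\bar F_k(x)-\bar F_k(y)|\le1/\ell$, the values of $\bar F_k-F_k$ at $x$ and $y$ differ by at most $\xi$.
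3. For every $a$, $\big|m^{-1}\sum_{x\in X_a}(G-\bar G)(x)-\int(G-\bar G)\,dF_a\big|\le\xi$.
4. At every probe $x$, fewer than $Q$ arms have $F_k(x)<G^+(x)-\xi$.

Item 1 fails with probability at most $4Ke^{-\ell}$, by Lemma 11(a).

For item 2, condition on the probes. Let $p$ and $\hat p$ be the true and pilot masses of $(x,y]$ for arm $k$. By Lemma 11(b), $|\sqrt{\hat p}-\sqrt p|\le\sqrt{\ell/n_0}$ for all arms and pairs, except with probability $K^5e^{-\ell}$. When $\hat p\le1/\ell$, this gives $|\hat p-p|\le2/\sqrt{n_0}+\ell/n_0\le\xi$.

For item 3, condition on pilot samples that satisfy item 1. Then $\|G-\bar G\|_\infty\le\xi\sqrt\ell$, and Hoeffding's inequality bounds the failure probability by $2Ke^{-\ell}$.

For item 4, fix a probe $x$. The set $S_0$ misses the $Q$ arms with the smallest $F_k(x)$ with probability at most $e^{-\ell}$. If it contains one of them, item 1 gives the claim at $x$.

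The total failure probability is at most $(K^5+K^2+6K)K^{-7}\le1/Q$. From now on, condition on everything except the coarse samples, and assume items 1–4.

**Step 2. Sensitive cells.** Call a cell of arm $k$ *low* if $F_k<G^+-\xi$ throughout it. We claim that, for every probe $x$,
$$F_k(x)<G^+(x)-3\xi\quad\Longrightarrow\quad\text{the cell of $k$ containing $x$ is low.}\tag{7}$$
There are three cases, according to the cell's second index.

- If it lies strictly between $-\ell$ and $\ell$, item 2 shows that $F_k-G^+$ varies by at most $2\xi$ on the cell.
- If it equals $\ell$, item 1 gives $F_k-G^+\ge(\ell-\sqrt\ell)\xi\ge0$, so the hypothesis fails.
- If it equals $-\ell$, item 1 gives $F_k-G^+<(1-\ell+\sqrt\ell)\xi\le-\xi$ throughout the cell.

This proves (7).

Call a cell *sensitive* if it is low or light. A probe lies in fewer than $Q$ low cells, by item 4, and in at most $Q^3$ light cells, by (1). So it lies in at most $2Q^3$ sensitive cells. Averaging over $\pi$ gives
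$$\sum_{C\text{ low}}\pi(C)\le Q,\qquad\sum_{C\text{ sensitive}}\pi(C)\le2Q^3.\tag{8}$$

**Step 3. Coarse errors.** Call arm $k$ *bad* if $\|\tilde F_k-F_k\|_\infty>\xi$. This has probability at most $Q^{-10}$. The cells, their status and $\pi$ are fixed by our conditioning. By Markov's inequality, (8) and $m\le Q$, each of the following fails with probability at most $1/Q$.

- (a) At most $KQ^{-9}$ arms are bad.
- (b) The sum of $\pi(C)$ over the sensitive cells of bad arms is at most $2Q^{-6}$.
- (c) Arm $a_\star$ is not bad, and none of its probes lies in a sensitive cell of a bad arm.

Assume all three. By (7), an arm of $S_1$ that is not bad has a heavy low cell. By (8), there are at most $K/Q$ such cells. Thus $|S_1|\le2K/Q$.

**Step 4. An arbitrary call.** In $\mathrm{Evaluate}(A)$, call a probe *spoiled* if it lies in a sensitive cell of an unrefined bad arm. We show that $|\hat G(x)-G(x)|\le5\xi$ at every unspoiled probe $x$.

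Let $k$ be an unrefined bad arm. Its cell at $x$ is heavy and $k\notin S_1$, so $\hat F_k(x)\ge G^+(x)-4\xi$. That cell is not low, so (7) gives $F_k(x)\ge G^+(x)-3\xi$. Every other arm satisfies $|\hat F_k(x)-F_k(x)|\le\xi$.

Since $G^+\ge G-\xi$, these facts give $\hat G(x)\ge G(x)-5\xi$. For the upper bound, take an arm that attains $G(x)$. If it is bad and unrefined, then $\hat G(x)\le G^+(x)-4\xi\le G(x)$. Otherwise $\hat G(x)\le G(x)+\xi$.

By item 3 and Lemma 11(c), it follows that $|\hat D_a-D_a|\le7\xi$ unless $a$ has a spoiled probe or is itself bad and unrefined. By (c), neither exception applies to $a_\star$.

It remains to count the exceptions. Every cell of an unrefined arm has $\mu_A(C)\le Q^2\pi(C)$. By (b), the spoiled probes have $\mu_A$-mass at most $2Q^{-4}$. So at most a fraction $2mQ^{-4}\le2Q^{-3}$ of $A$ has a spoiled probe. Unrefined bad arms form a fraction at most $Q^{-9}$ of $A$ if $A=[K]$, and $A$ contains none otherwise. The total fraction is at most $Q^{-2}$. ∎

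### A.6 Proof of Theorem 7

**(a)** Pull every arm $\lceil8\epsilon^{-2}\log(2K/\delta)\rceil$ times. With probability at least $1-\delta$, all empirical CDFs are within $\epsilon/4$ of the truth. By Lemma 11(c), all plug-in scores $\int\min_k\hat F_k\,d\hat F_a$ are then within $\epsilon/2$. Return the arm with the largest one.

**(b)** If $K\le1/\epsilon$, use (a). Otherwise, use Lemma 5 in the first phase. The variables $\hat G(R_a)\in[0,1]$ then have means within $\epsilon/4$ of $D_a$. In the second phase, run median elimination on them with parameters $(\epsilon/2,\delta/2)$, as in Lemma 13(a).

**(c)** For $r\le2$, use (a). Otherwise, put
$$Q=\big\lceil\max\{K^{1/(r-2)},\ 3\ell^2,\ 5/\delta\}\big\rceil.$$
It suffices to achieve the budget $O(K\epsilon^{-2}\log Q)$. If $Q>K$, part (a) does so. If $Q\le K$, run Algorithm 1, which has $J+2\le r$ batches.

The probes, pilot samples and coarse samples cost $O(K\epsilon^{-2}\log Q)$. By (2) and $J+1\le\ell$, only $O(K\ell/Q)$ arms are ever refined. Here we also use that all later candidate sets lie in $A_1$. The fine samples therefore cost $O(K\ell^2/(Q\xi^2))=O(K\epsilon^{-2})$.

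Assume the event of Theorem 6. If $a_\star$ is never removed, then $A_J=\{a_\star\}$ and $b_J=a_\star$. Otherwise, let $j$ be the step at which it is removed. In that call, every arm of $A_j$ has estimate at least $D_{a_\star}-7\xi$, and at most a fraction $1/Q$ of $A_j$ has error above $7\xi$. The sets $A_j$ do not depend on the draws $b_1,\dots,b_J$. Hence $\Delta_{b_j}\le14\xi$ except with probability $1/Q$.

The last call has fewer than $Q^2$ arms, so all its errors are at most $7\xi$. The answer has gap at most $28\xi=\epsilon$. The total failure probability is at most $5/Q\le\delta$. ∎

### A.7 Proof of Corollary 8

The upper bounds follow from Theorem 7. An algorithm with $r-1$ batches becomes an $r$-phase algorithm by pulling its answer once at the end. In (iii), the term $\log\log K$ is $O(r^{-1}\log K)$.

For the lower bounds, first add an independent uniform $[0,1]$ variable to each Bernoulli$(p_a)$ reward, as in the lower-bound family of Sim and Kim. The envelope is the CDF with the largest $p_k$, and integration gives $D_a=(1-\max_kp_k+p_a)/2$. By Lemma 13(b), every correct algorithm has worst-case expected cost $\Omega(K\epsilon^{-2}\log(1/\delta))$. This also settles (i) for bounded $K$ and (ii) for bounded $M$.

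Now take $\delta\le1/8$ and a correct algorithm with worst-case expected cost $N$. Make it give up before any sweep that would take it past $8N$ pulls. By Markov's inequality, it still succeeds with probability at least $3/4$ on separated instances. Theorems 3 and 4, with $T=8N$, give the remaining terms. In (iii), $M\ge K^\beta$, so the hypothesis of Theorem 4 holds when $c_\beta$ is small enough. ∎

## B Novel Technical Results

The following lemma says that the planted thread is hidden among the decoys as long as one of its lower blockers has received few pulls. That blocker may depend on the run, and the bound has no factor for the number of heights. We use the notation of Appendix A.3. Histories include the algorithm's random seed.

**Lemma 10** (Hiding a Thread). *Let $v$ be a node of height $H\in\{2,\dots,d+1\}$. Let $\tau$ be a stopping time no later than the end of the run, and let $E$ be an event determined by the history up to $\tau$. Write $N_i$ for the number of pulls of arm $i$ by time $\tau$. Then*
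$$\mathbb P\Big(E,\ \theta\text{ is clear},\ \min_{h<H}N_{i_h}\le2n\ \Big|\ x\text{ is below }v\Big)\le\sqrt{2\,\mathbb P_0(E)}.$$

*Proof.* Let $\sigma_v$ be uniform on the threads whose leaf is below $v$. On these threads, the decoys of height $h$ have intensity $\Lambda_h\sigma_v(\theta)$, where $\Lambda_h=\alpha B^{H-h}$.

For $h<H$, let $\mathcal A_{\theta,h}$ be the event that $h$ is the smallest index with $N_{i_h}\le2n$. For fixed $\theta$, these events are disjoint. Let $L_i$ be the likelihood ratio, off over on, of the rewards of blocker $i$ up to time $\tau$. Define
$$\Phi=\sum_{\substack{(\theta,h)\in\Pi\\ \theta\text{ below }v,\ h<H}}\frac{L_{i_h}}{\Lambda_h}\ \mathbb I(\mathcal A_{\theta,h})\ \mathbb I(\text{no other decoy switches on }i_h).$$

**Step 1. First moment.** Apply the one-point formula of Lemma 12 to the conditional expectation of $\mathbb I(E)\Phi$ given $\Pi$. The intensity cancels the factor $1/\Lambda_h$.

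If $i_h$ is off in $\nu(\Pi)$, then adding the decoy $(\theta,h)$ produces the instance $\nu(\Pi,\theta)$ with $i_h$ switched on. The factor $L_{i_h}$ changes the law of the stopped history to its law under $\nu(\Pi,\theta)$. Therefore
$$\mathbb E_0[\mathbb I(E)\Phi]=\sum_\theta\sigma_v(\theta)\sum_{h<H}\mathbb P\big(E,\ \mathcal A_{\theta,h},\ i_h\text{ is off}\ \big|\ \theta\big).$$
This is at least the probability in the lemma.

**Step 2. Pairs of distinct decoys.** Apply the two-point formula to the off-diagonal terms of $\Phi^2$. An added pair $(\theta,h),(\theta',h')$ contributes only if $i_h\ne i'_{h'}$ and both blockers are off in $\nu(\Pi)$.

In that case, the factor $L_{i_h}L_{i'_{h'}}$ changes the law of the stopped history to its law under $\nu(\Pi)$ with the leaves of $\theta$ and $\theta'$ opened. This law does not depend on $(h,h')$, and the events $\mathcal A_{\theta,h}\cap\mathcal A_{\theta',h'}$ are disjoint. So the sum over $(h,h')$ is at most $1$. After averaging over $\Pi$ and $\theta,\theta'\sim\sigma_v$, these terms contribute at most $1$ to $\mathbb E_0\Phi^2$.

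**Step 3. Diagonal terms.** When $i$ is on, (3) shows that $L_i^2e^{-8\gamma^2N_i}$, viewed as a process in time, is a supermartingale. Since $\tau\le T$, optional stopping gives
$$\mathbb E\big[L_i^2\,\mathbb I(N_i\le2n)\big]\le e^{16n\gamma^2}\le\sqrt B.$$
By the one-point formula, the diagonal terms contribute at most
$$\sqrt B\sum_{h<H}\frac1{\Lambda_h}\le\frac{\sqrt B}{\alpha(B-1)}\le\frac{40d}{\sqrt B}\le1.$$

Thus $\mathbb E_0\Phi^2\le2$, and Cauchy–Schwarz gives $\mathbb E_0[\mathbb I(E)\Phi]\le\sqrt{2\,\mathbb P_0(E)}$. ∎

## C Technical Lemmas

**Lemma 11** (Standard Bounds).

- *(a) (Massart, 1990.) The empirical CDF of $n$ independent draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>z)\le2e^{-2nz^2}$.*
- *(b) If $n\hat p$ is Binomial$(n,p)$, then $\mathbb P(|\sqrt{\hat p}-\sqrt p|>z)\le2e^{-nz^2}$.*
- *(c) For any CDFs $H,F,F'$, we have $|\int H\,dF-\int H\,dF'|\le\|F-F'\|_\infty$.*

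Part (b) is Chernoff's bound combined with $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Part (c) follows from $\int H\,dF=\int(1-F(y-))\,dH(y)$.

**Lemma 12** (Mecke Formulas; Last and Penrose, 2017, Chapter 4). *Let $\Pi$ be a Poisson process with intensity $\lambda$ on a finite set, with points counted by multiplicity. For nonnegative $f$,*
$$\mathbb E\sum_{z\in\Pi}f(z,\Pi)=\sum_z\lambda(z)\,\mathbb Ef(z,\Pi+z),$$
$$\mathbb E\sum_{z,z'\in\Pi}^{\ne}f(z,z',\Pi)=\sum_{z,z'}\lambda(z)\lambda(z')\,\mathbb Ef(z,z',\Pi+z+z'),$$
*where the sum marked $\ne$ is over ordered pairs of distinct occurrences.*

**Lemma 13** (The Mean Criterion).

- *(a) (Even-Dar et al., 2006.) For rewards in $[0,1]$, median elimination returns an arm whose mean is within $\epsilon$ of the best with probability at least $1-\delta$. It is a one-phase algorithm with budget $O(K\epsilon^{-2}\log(1/\delta))$.*
- *(b) (Mannor and Tsitsiklis, 2004.) Let $K\ge2$, and let $\epsilon,\delta$ be below suitable absolute constants. Every algorithm with this guarantee for Bernoulli arms has worst-case expected cost at least $cK\epsilon^{-2}\log(1/\delta)$.*

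## D Limitations

1. For growing $r$, the bounds match only when $\epsilon$ is polynomially small in $K$ and $r\le c_\beta\log K/\log\log K$. We do not determine the rate for growing $r$ outside this range.
2. The results concern the worst case. Elimination can still save many pulls on particular instances, such as the four-arm examples of Sim and Kim.
3. The constants are large, especially in Theorem 4 and Algorithm 1. The algorithm shows that the lower bound is tight, and we have not evaluated it numerically.
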